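# On the price of an unknown error distribution in deconvolution from panel data

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare deconvolution from panel data under unknown and known error distributions, with no lower bound on the modulus of the error characteristic function. If $m$ replicates identify every latent distribution when the error distribution is known, then $2m$ replicates identify both distributions, up to a shift, when it is not.

For the quantitative comparison, let the errors be centered with $s\ge2$ moments and, if $m\ge2$, a density with $s$ bounded derivatives. Let $R_n$ be the known-error minimax $L^2$ risk for $n$ units and $m$ replicates over a Sobolev class with a tail constraint. We construct an estimator that attains risk $O(R_n\log(e+1/R_n))$ from $2m$ replicates on $n^{2+O(1/s)}$ units without knowing the error distribution. Neither $2m-1$ replicates nor $o(n^2)$ units suffice in general.

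## 1. Introduction

In deconvolution one wants to recover the distribution of a variable that is observed with an independent additive error. For a known error distribution, the classical rates are due to Carroll and Hall [4] and Fan [8]. The effect of zeros of the error characteristic function is studied by Meister [17] and by Belomestny and Goldenshluger [2]. Meister and Neumann [18] showed that replicated measurements help to overcome such zeros.

Replicates also carry information about the errors themselves. Consider the panel model

$$Y_{ij}=X_i+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N,\tag{1.1}$$

with independent $X_i\sim P_X$ and $\varepsilon_{ij}\sim P_\varepsilon$, whose characteristic functions are $\varphi_X$ and $\varphi_\varepsilon$. Kotlarski [14] proved identifiability when neither function vanishes. Under that condition and assumptions of regular decay, rates were obtained by Li and Vuong [16], Comte and Kappus [5], and Kurisu and Otsu [15]. Symmetric errors are treated by Horowitz and Markatou [9] and by Delaigle, Hall and Meister [6].

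Neumann [19] asked how little is needed. He proved consistency of a minimum distance estimator under a condition which amounts to requiring that $\varphi_\varepsilon$, and for $N=2$ also $\varphi_X$, vanishes on no interval. He left rates in this generality open, because the degree of ill-posedness is hard to describe.

Later work relaxed the conditions in other directions. Evdokimov and White [7] proved identifiability with simple zeros or exponential error tails. Kato, Sasaki and Ura [12] constructed confidence bands that remain valid in the presence of zeros. Al-Ghattas et al. [1] adapted Kotlarski's formula to vanishing Fourier transforms in an alignment problem. Capitao-Miniconi, Gassiat and Lehéricy [3] allow arbitrary zeros when $X$ has light tails, and obtain logarithmic rates. These results do not say how much is lost, for a general $P_\varepsilon$, by not knowing it.

We answer this by comparison with a statistician who knows $P_\varepsilon$ and observes $m$ replicates on $n$ units. Whenever that statistician can identify every $P_X$, we can do so, up to a shift, with $2m$ replicates. This covers characteristic functions that vanish on infinitely many intervals.

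Our main result is quantitative. Suppose that the errors are centered, have $s\ge2$ moments and, if $m\ge2$, have a density with $s$ bounded derivatives. Then $2m$ replicates on $n^{2+O(1/s)}$ units reproduce the known-error minimax $L^2$ risk over Sobolev classes with a tail constraint, up to the logarithm of that risk. For arbitrary $P_X$ with bounded second moment, a weaker comparison holds in the Lévy distance. We also show that doubling the replicates and squaring the sample size are separately necessary: no surplus of one resource makes up for a shortage of the other.

The idea is to split each unit into two blocks and to stratify by the differences within a block. These differences are free of $X$, and conditioning on them fills the gaps of $\varphi_\varepsilon$. The two blocks together reveal phase differences between nearby frequencies. Adding up such differences is the principle behind Kotlarski's formula and the method of Knox and Thompson [13] in speckle imaging. The main step is to show that any accurate known-error estimator forces the existence of enough informative strata.

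## 2. Assumptions and main results

Fix $m\ge1$. Put $S=\{t:\varphi_\varepsilon(t)\ne0\}$ and let $mS=S+\dots+S$ with $m$ summands. Our condition for identifiability is the following.

**(A1)** The set $mS$ is dense in $\mathbb R$.

**Lemma 2.1.**

(i) *For known $P_\varepsilon$ and $N=m$, every $P_X$ is identified if and only if (A1) holds.*

(ii) *If (A1) holds and $N=2m$, then any pair $(\tilde P_X,\tilde P_\varepsilon)$ giving the same law of the observations equals $(P_{X+c},P_{\varepsilon-c})$ for some $c\in\mathbb R$.*

No moment condition and no condition on $\varphi_X$ is involved. For estimation we fix the location.

**(A2)** $E\varepsilon=0$ and $E\varepsilon^2<\infty$.

Let $N=2m$, and drop the index of the unit. Define

$$D=(Y_2-Y_1,\dots,Y_m-Y_1),\qquad D'=(Y_{m+2}-Y_{m+1},\dots,Y_{2m}-Y_{m+1}).$$

A *stratum* $A$ is either a dyadic cube in $\mathbb R^{m-1}$ or the whole space, denoted by $O$. For $m=1$ there is only $O$. For $z=(A,t)$ put $\beta(z)=E[1_A(D)e^{\mathrm it\varepsilon_1}]$. With $z'=(A',t')$, independence gives

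$$\begin{aligned}
U(z)&:=E[1_A(D)e^{\mathrm itY_1}]=\varphi_X(t)\beta(z),\\
V(z,z')&:=E[1_A(D)1_{A'}(D')e^{\mathrm itY_1-\mathrm it'Y_{m+1}}]=\varphi_X(t-t')\beta(z)\overline{\beta(z')}.
\end{aligned}\tag{2.1}$$

Let $\hat U$ and $\hat V$ be the corresponding sample means. Set $\delta=(\log n)^2/\sqrt n$. We use frequencies in the grid $G_n=\{j/n:0\le j\le n^2\}$. As strata we use $O$ and all dyadic cubes in $[-n,n]^{m-1}$ with side length between $1/n$ and $1$. The quality of $z=(A,t)$ is measured by

$$\hat\kappa(z)=\frac{|\hat V(z,z)|}{\hat U(A,0)+\delta}.$$

The estimators are defined in three steps.

*Step 1: low frequencies.* Write $\hat\psi(t)=\hat U(O,t)$. Let $\hat h$ be the largest grid point in $(0,1]$ such that $|\hat\psi|\ge1/2$ on $G_n\cap[0,2\hat h]$. (If there is none, the estimators are arbitrary.) Let $\hat\Gamma(u)$ be the sample mean of $(Y_1-Y_{m+1})1(|Y_1-Y_{m+1}|\le\sqrt n)e^{\mathrm iuY_1}$. On $G_n\cap[0,2\hat h]$ we use a discrete version of Kotlarski's formula,

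$$\hat\varphi_0(t)=\hat\psi(t)\exp\Big(-\frac{\mathrm i}{n}\sum_{u\in G_n,\,u<t}\frac{\hat\Gamma(u)}{\hat\psi(u)}\Big).$$

*Step 2: propagation.* For $l\ge1$ let $H_l=((l-1)\hat h,l\hat h]$, and let $z_l=(A_l,t_l)$ maximize $\hat\kappa$ subject to $t_l\in H_l$. Start from $z_0=(O,0)$ and $\hat\theta(z_0)=1$. For $z=(A,t)$ with $t\in H_l$, put

$$\hat\theta(z)=\hat\theta(z_{l-1})\operatorname{sgn}\frac{\hat V(z,z_{l-1})}{\hat\varphi_0(t-t_{l-1})},\qquad \hat\beta(z)=\hat\theta(z)|\hat V(z,z)|^{1/2}.$$

Here $\operatorname{sgn}x=x/|x|$ and $\operatorname{sgn}0=1$. Let $z(t)$ maximize $\hat\kappa$ among the pairs with frequency $t$. Define $\tilde\varphi_X(t)$ and $\tilde\varphi_\varepsilon(t)$ as the projections onto the unit disc of

$$\hat U(z(t))\big/\hat\beta(z(t))\qquad\text{and}\qquad \hat V((O,t),z(t))\big/\,\overline{\hat\beta(z(t))},$$

or as $0$ if the denominator vanishes. We attach to them the error measures

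$$\eta(t)=1\wedge\frac{\delta}{\hat\kappa(z(t))},\qquad \zeta(t)=1\wedge\sum_{j=0}^{l-1}\frac{\delta}{\hat\kappa(z_j)}\qquad(t\in H_l).$$

*Step 3: minimum distance fit.* Given a class $\mathcal P$ of distributions, choose $\hat P_{X,n}\in\mathcal P$ that minimizes

$$\rho(Q)=\max_{t\in G_n\setminus\{0\}}\frac{|\varphi_Q(t)-\tilde\varphi_X(t)|}{\eta(t)+\zeta(t)|\tilde\varphi_X(t)|}\tag{2.2}$$

over $Q\in\mathcal P$, up to an additive error $1$. Define $\hat P_{\varepsilon,n}$ in the same way from $\tilde\varphi_\varepsilon$. If $\mathcal P$ consists of all distributions, we reduce the estimators modulo $2\pi n$ to the interval $[-\pi n,\pi n]$. This does not change (2.2).

Let $d$ denote the Lévy distance.

**Theorem 2.1.** *Suppose that (A1) and (A2) hold, that $N=2m$, and that $\mathcal P$ is the class of all distributions. Then, for every $P_X$, almost surely*

$$d(\hat P_{X,n},P_X)\to0\qquad\text{and}\qquad d(\hat P_{\varepsilon,n},P_\varepsilon)\to0.$$

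For rates we fix an integer $s\ge2$ and a constant $B$.

**(A3)** $E\varepsilon=0$ and $E|\varepsilon|^s\le B$. If $m\ge2$, then in addition $\varepsilon$ has a density $p$ with $\|p^{(j)}\|_\infty\le B$ for $0\le j\le s$.

For $\alpha>0$ and an integer $k\ge1$, let $\mathcal F$ be the class of densities $f$ with

$$\big\||t|^\alpha\varphi_f\big\|_2\le L,\qquad \|\varphi_f^{(k)}\|_2\le L.$$

The second constraint bounds $\int x^{2k}f^2$. Let $\mathcal P_2$ be the class of all distributions with second moment at most $L$. Throughout, $L$ exceeds a constant depending only on $\alpha$ and $k$. Our benchmarks are

$$R_n(P_\varepsilon)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2,\qquad \Lambda_n(P_\varepsilon)=\inf_{\hat P}\sup_{P_X\in\mathcal P_2}E\,d(\hat P,P_X).$$

The infima run over all estimators that use $n$ units with $m$ replicates and *may depend on $P_\varepsilon$*. Put

$$\nu=\frac{(m-1)(m+2)}s,\qquad q_k=2\Big(1+\frac{k+1}s\Big)(1+\nu).$$

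For fixed $m$ and $k$ we have $q_k=2+O(1/s)$.

**Theorem 2.2.** *Let $N=2m$. There are constants $C$ and $n_0$, depending only on $m,s,B,\alpha,k,L$, such that the following holds for every $P_\varepsilon$ satisfying (A3) and all $n\ge n_0$.*

(i) *Let $\hat f_{n'}$ be the estimator with $\mathcal P=\mathcal F$, computed from $n'\ge n^{q_k}(\log n)^7$ units. Then*

$$\sup_{f\in\mathcal F}E\|\hat f_{n'}-f\|_2^2\le C\,R_n(P_\varepsilon)\log\Big(e+\frac1{R_n(P_\varepsilon)}\Big).$$

(ii) *If $\mathcal P=\mathcal P_2$ and $n'\ge n^{q_3}(\log n)^7$, then*

$$\sup_{P_X\in\mathcal P_2}E\,d(\hat P_{X,n'},P_X)\le C\,\Lambda_n(P_\varepsilon)^{1/7}.$$

*If also $P_\varepsilon\in\mathcal P_2$, the same bound holds for $E\,d(\hat P_{\varepsilon,n'},P_\varepsilon)$.*

The estimators depend on none of $P_\varepsilon$, $s$ and $B$. If (A3) holds for every $s$, with $B=B(s)$, then $n^{2+c}$ units therefore suffice for every $c>0$. For $m=1$ this only requires centered errors with moments of all orders.

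Even a much weaker conclusion fails with fewer resources. Call a number $N$ and a sequence $n'=n'(n)$ *sufficient* for a class of error distributions if there are estimators with the following properties. They use $n'$ units with $N$ replicates and do not depend on $P_\varepsilon$. Their maximal risk over $\mathcal F$ tends to zero along every sequence $(P_{\varepsilon,n})$ in the class for which $R_n(P_{\varepsilon,n})\to0$.

**Theorem 2.3.** *Let $B$ exceed a constant depending only on $s$.*

(i) *There are two models with $N=2m-1$ and the same law of the observations, whose errors satisfy (A1) and (A3) and whose latent densities are distinct even members of $\mathcal F$. Hence $N\le2m-1$ is not sufficient for the class (A3), whatever $n'$ is.*

(ii) *No sequence $n'=o(n^2)$ is sufficient for the class (A3), whatever the fixed number $N$ is.*

(iii) *If $m\ge2$ and the bounds on $p',\dots,p^{(s)}$ are removed from (A3), then no $N$ and $n'$ are sufficient.*

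In what follows, $g$ is a fixed even Schwartz density whose characteristic function $\gamma$ is positive on $(-1,1)$ and zero elsewhere. One can take for $\gamma$ the normalized self-convolution of a smooth even bump. For any function $u$ we write $u_r=r^{-1}u(\cdot/r)$.

**Remark 1.** (i) *Computation.* Steps 1 and 2 are explicit and, for fixed $m$, take a number of operations polynomial in $n$. For the three classes used above, Step 3 is a convex problem, in contrast to the joint fit in [19]. No bandwidth has to be chosen.

(ii) *An example.* For $b>s+1$, let

$$\varphi_\varepsilon(t)=\sum_{j\in\mathbb Z}(1+|j|)^{-b}\gamma(3(t-j)).$$

This characteristic function satisfies (A3) for a suitable $B$ and vanishes on every interval $[j+1/3,j+2/3]$. Writing $t=j+2u$ with $|u|\le1/4$, we have $\varphi_\varepsilon(j+u)\varphi_\varepsilon(u)\ge c(1+|t|)^{-b}$. For $m=2$, spectral cut-off therefore gives $R_n=O(n^{-2\alpha/(2\alpha+2b+1)})$. By Theorem 2.2, four replicates yield a polynomial rate without knowledge of $P_\varepsilon$.

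(iii) *Limitations.* Theorem 2.3 concerns the whole class (A3). For particular models the price can be much smaller; see [6]. We do not claim that the term $O(1/s)$, the logarithms or the exponent $1/7$ are optimal.

## 3. Proofs

The positive constants $c$ and $C$ may change from line to line.

**Proof of Lemma 2.1.** (i) The characteristic function of $m$ replicates is $\varphi_X(\sum u_j)\prod\varphi_\varepsilon(u_j)$. For known $P_\varepsilon$ it determines $\varphi_X$ on $mS$, and it depends on no other values of $\varphi_X$. If $mS$ is dense, continuity gives identification. If $mS$ misses an interval $(t_0-1/r,t_0+1/r)$, the two densities $g_r(x)(1\pm\cos t_0x)$ cannot be distinguished.

(ii) For fixed $t$, the complex measure $A\mapsto E[1_A(D)e^{\mathrm it\varepsilon_1}]$ has Fourier transform $\varphi_\varepsilon(t-u_2-\dots-u_m)\prod_{j\ge2}\varphi_\varepsilon(u_j)$. Hence

$$t\in mS\iff\beta(A,t)\ne0\ \text{ for some stratum }A.\tag{3.1}$$

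For $m\ge2$, the stratum can be taken to be a cube of side at most $1$.

By the local part of Kotlarski's argument, any two observationally equivalent models with $N\ge2$ satisfy $\tilde\varphi_X(t)=e^{\mathrm ict}\varphi_X(t)$ near zero, for some real $c$. See [19, Eq. (3.3)], whose derivation uses no condition on zeros. After a shift we may assume that $\tilde\varphi_X=\varphi_X\ne0$ on some interval $[-h,h]$. By (2.1),

$$\beta(z)\overline{\beta(z')}=\tilde\beta(z)\overline{\tilde\beta(z')}\qquad\text{if }|t-t'|\le h.$$

Thus $\tilde\beta(z')=\beta(z')\ne0$ implies $\tilde\beta=\beta$ at all frequencies within $h$ of $t'$. Starting from $\beta(O,0)=1$ and using (3.1) and (A1), we obtain $\tilde\beta=\beta$ everywhere. Taking $A=O$ gives $\tilde\varphi_\varepsilon=\varphi_\varepsilon$, and part (i) completes the proof. □

Write $\psi=\varphi_X\varphi_\varepsilon$, $\pi_A=P(D\in A)$, $v_A=\pi_A+\delta$ and $\kappa(z)=|\beta(z)|^2/v_A\le1$. Let $\hat\varphi_X$ be the characteristic function of $\hat P_{X,n}$.

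**Lemma 3.1.** *Suppose that $E\varepsilon=0$, $E\varepsilon^2\le\sigma^2$ and $|\psi|\ge3/4$ on $[0,4h_0]$, where $0<h_0\le1/2$. For $n\ge n_0(m,\sigma,h_0)$ there is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which $\hat h\ge h_0$ and*

$$(\kappa-\delta)/2\le\hat\kappa\le2(\kappa+\delta).\tag{3.2}$$

*If $P_X\in\mathcal P$, then on $\Omega_n$*

$$|\hat\varphi_X(t)-\varphi_X(t)|\le C\big(\eta(t)+\zeta(t)|\varphi_X(t)|\big),\qquad t\in G_n\setminus\{0\},\tag{3.3}$$

*where $C$ depends only on $\sigma$. The same statement holds with $\varepsilon$ in place of $X$.*

**Proof.** Let $\Gamma(u)=E[(Y_1-Y_{m+1})e^{\mathrm iuY_1}]=-\mathrm i\varphi_X(u)\varphi_\varepsilon'(u)$. Let $\Omega_n$ be the event that, for all arguments in use,

$$|\hat U-U|\le\delta\sqrt{v_A},\qquad|\hat V-V|\le\delta\sqrt{v_Av_{A'}},\qquad|\hat\Gamma-\Gamma|\le\delta.$$

The summands of $\hat U$ and $\hat V$ are bounded by $1$. Their second moments are $\pi_A$ and $\pi_A\pi_{A'}$, since $D$ and $D'$ are independent. The summands of $\hat\Gamma$ are bounded by $\sqrt n$, with second moment at most $2\sigma^2$ and bias at most $2\sigma^2/\sqrt n$. By Bernstein's inequality, each bound fails with probability at most $4e^{-c(\log n)^2}$. There are polynomially many bounds, so $P(\Omega_n^c)\le n^{-2}$ for large $n$.

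On $\Omega_n$ we have $|\hat\psi-\psi|\le2\delta$ and $v_A/2\le\hat U(A,0)+\delta\le2v_A$. This gives $\hat h\ge h_0$ and (3.2).

At grid points of $[0,2\hat h]$ we have $|\psi|\ge1/3$, and hence $|\varphi_X|\ge1/3$. As $\varphi_\varepsilon$ is Lipschitz, $|\varphi_\varepsilon|\ge1/4$ on the whole interval. So $\varphi_\varepsilon'/\varphi_\varepsilon$ is bounded and Lipschitz there. At grid points it equals $\mathrm i\Gamma/\psi$, which is within $C\delta$ of $\mathrm i\hat\Gamma/\hat\psi$. Comparing the Riemann sum with the integral yields $|\hat\varphi_0/\varphi_X-1|\le C\delta$.

We claim that

$$|\tilde\varphi_X-\varphi_X|\le C(\eta+\zeta|\tilde\varphi_X|),\qquad|\tilde\varphi_X|\le|\varphi_X|+C\eta.\tag{3.4}$$

Both bounds are trivial if $\eta(t)>1/8$. So let $\eta(t)\le1/8$ and $z=z(t)$. By (3.2), $\hat\kappa\ge8\delta$ implies $\kappa\ge3\hat\kappa/8\ge3\delta$.

Suppose first that $\zeta(t)\le1/8$ as well. For consecutive members $z',z''$ of the chain $z_0,\dots,z_{l-1},z$, the relative error of $\hat V(z'',z')$ is at most

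$$\frac{3\delta}{\sqrt{\kappa(z')\kappa(z'')}}\le C\Big(\frac\delta{\hat\kappa(z')}+\frac\delta{\hat\kappa(z'')}\Big).$$

Since $|\operatorname{sgn}x-\operatorname{sgn}y|\le2|x/y-1|$, summing along the chain gives

$$|\hat\theta(z)-\operatorname{sgn}\beta(z)|\le C(\eta(t)+\zeta(t)).$$

This bound is trivial if $\zeta(t)>1/8$.

Let $\varphi^*$ be defined like $\tilde\varphi_X(t)$, but with $\operatorname{sgn}\beta(z)$ in place of $\hat\theta(z)$. The relative error of $\hat V(z,z)$ is at most $\delta/\kappa(z)\le1/3$. Moreover,

$$|\hat U(z)-\varphi_X(t)\beta(z)|\le|\beta(z)|\,\delta/\kappa(z).$$

Thus $|\varphi^*-\varphi_X(t)|\le C\eta(t)$. As $\tilde\varphi_X(t)$ is obtained by rotating $\varphi^*$ through the phase error, (3.4) follows.

In particular $\rho(P_X)\le C$, so $\rho(\hat P_{X,n})\le C+1$. Together with (3.4), this proves (3.3). For $\varepsilon$, use $V((O,t),z)=\varphi_\varepsilon(t)\overline{\beta(z)}$ in place of $U(z)$. □

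For $r\ge1$ we define the *windows* $W_j=[(j-1)/r,j/r]$, $j\ge1$. If $r\ge r_0:=3/h_0$, then on $\Omega_n$ each $H_l$ contains a window, and different $H_l$ contain different windows.

**Proof of Theorem 2.1.** Almost surely, $\Omega_n$ occurs for all large $n$. Take $r=r_0$. By (A1), the interior of every window meets $mS$. By (3.1), (3.2) and the continuity of $\beta(A,\cdot)$, the values $\hat\kappa(z_l)$ belonging to any bounded range of frequencies stay bounded away from zero. The same is true of $\hat\kappa(z(t_n))$ for grid points $t_n\to t\in mS\cap(0,\infty)$. Hence (3.3) gives $\hat\varphi_X(t_n)\to\varphi_X(t)$.

Using the stratum $O$, we also get $|\hat\varphi_X-\varphi_X|\le C\delta$ on $G_n\cap[0,h_0]$. For $u>0$, $J=\lceil un\rceil$ and $2\pi/u\le|x|\le\pi n$, we have $|J^{-1}\sum_{j=1}^Je^{\mathrm ijx/n}|\le1/2$. Therefore

$$\hat P_{X,n}(|x|>2\pi/u)\le2\max_{j\le J}|1-\hat\varphi_X(j/n)|,$$

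and the sequence $(\hat P_{X,n})$ is tight. The characteristic function of any weak limit point agrees with $\varphi_X$ on $mS$, and hence everywhere. The proof for $\hat P_{\varepsilon,n}$ is the same. □

The proof of Theorem 2.2 connects the two experiments through the function

$$I(t)=E\big|E[e^{\mathrm it\varepsilon_1}\mid D]\big|^2,$$

which is continuous, even and at most $1$. Put

$$I_j=\max_{W_j}I,\qquad\tau=n^{-1-(k+1)/s},\qquad e_j(x)=g_{2r}(x)\cos\big((j-\tfrac12)x/r\big).$$

The Fourier transform of $e_j$ is supported in $W_j\cup(-W_j)$ and vanishes at zero. Thus the $e_j$ are orthogonal, $\int e_j=0$ and $\|e_j\|_2^2=c/r$. Let $w$ be the density proportional to $(1+x^2)^{-(k+1)/2}$.

**Lemma 3.2.** *Assume (A3), and consider $m$ replicates with known $P_\varepsilon$.*

(i) *Let $r\ge1$ and $0<\mu\le1$. If two latent densities are both at least $\mu w_r/2$ and differ by $2be_j$, then the $\chi^2$-divergence between the laws of one unit satisfies*

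$$n\chi^2\le C\,\frac{b^2}\mu\Big(1+\frac{I_j}\tau\Big).$$

(ii) *There is a constant $c_0>0$ with the following property. Let $0<\xi\le1/2$, $T=\xi^{-1/\alpha}$, $1\le r\le\xi^{-1/k}$ and $J_r=\lceil r(T+1)\rceil$. If $R_n(P_\varepsilon)<c_0\xi^2/\log(1/\xi)$, then*

$$\tau J_r\le\sqrt r\,\xi\le1,\qquad\min_{j\le J_r}I_j\ge\tau,\qquad\sum_{j\le J_r}\frac1{I_j}\le\frac{C\sqrt r\,\xi\log n}\tau.\tag{3.5}$$

**Proof.** (i) Let $Q_D$ be the conditional law of $\varepsilon_1$ given $D$. A unit is equivalent to $(Y_1,D)$. The law of $D$ does not depend on $f$, and given $D$ the variable $Y_1$ has density $f*Q_D$. Hence

$$\chi^2\le\frac{8b^2}\mu\,E\int\frac{(e_j*Q_D)^2(y)}{(w_r*Q_D)(y)}\,dy.$$

Let $M=n^{1/s}$. If $Q_D([-M,M])\ge1/2$ and $|y|\le2rM$, the denominator is at least $cr^{-1}M^{-k-1}$. By Parseval's identity, $E\|e_j*Q_D\|_2^2\le CI_j/r$. So this region contributes at most $CM^{k+1}I_j$ to the expectation.

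Elsewhere we bound the integrand by $(e_j^2/w_r)*Q_D$, using the Cauchy–Schwarz inequality. Here $e_j^2/w_r\le K_r$, where $K=g_2^2/w$ decreases rapidly. The event $Q_D([-M,M])<1/2$ has probability at most $2BM^{-s}$. Also,

$$E\int_{|y|>2rM}K_r*Q_D\le\int_{|x|>M}K+\|K\|_1P(|\varepsilon|>M)\le CM^{-s}.$$

Since $nM^{-s}=1$ and $nM^{k+1}=1/\tau$, the claim follows.

(ii) We use Assouad's argument on a subset of the hypercube. Put $\mu=\sqrt r\,\xi\le1$. Fix $J\le J_r$, and let $\mathcal J$ index the $J$ smallest of $I_1,\dots,I_{J_r}$. For $\theta\in\{\pm1\}^{\mathcal J}$ define

$$f_\theta=(1-\mu)w+\mu w_r+b\sum_{j\in\mathcal J}\theta_je_j,\qquad b=\frac{c_1\mu}{\sqrt{J\log(2J_r)}}.$$

By the Salem–Zygmund inequality [11, Chapter 6], the bound

$$\sup_y\Big|\sum_{j\in\mathcal J}\theta_j\cos((2j-1)y)\Big|\le C\sqrt{J\log(2J_r)}$$

holds on a set $\Theta$ containing at least $7/8$ of all sign vectors. Since $g_{2r}\le Cw_r$, a small $c_1$ ensures that $f_\theta\ge\mu w_r/2$ for $\theta\in\Theta$, and also that $b^2\le\mu^2/J$. As the $e_j$ have disjoint spectra,

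$$\big\||t|^\alpha\varphi_{f_\theta}\big\|_2\le C\big(1+T^\alpha b\sqrt{J/r}\big),\qquad\|\varphi_{f_\theta}^{(k)}\|_2\le C\big(1+\mu r^{k-1/2}+r^kb\sqrt{J/r}\big).$$

Because $b\sqrt{J/r}\le\xi$, both bounds are at most a constant depending on $\alpha$ and $k$. Thus $f_\theta\in\mathcal F$ for $\theta\in\Theta$.

Suppose that $I_j\le J\tau/\mu$ for all $j\in\mathcal J$. By (i), neighbouring vectors in $\Theta$ satisfy $n\chi^2\le C$. Their sample laws then obey $\int\min(dP_\theta,dP_{\theta'})\ge\frac12e^{-n\chi^2}\ge c$. If they differ in coordinate $j$, the two mean squared errors of any estimator in the direction $e_j$ therefore sum to at least $cb^2/r$.

For each $j$, at least $3/4$ of the edges of the hypercube in direction $j$ have both ends in $\Theta$. Summing over these edges and over $j$ gives

$$R_n(P_\varepsilon)\ge\frac{cJb^2}r\ge\frac{c_0\xi^2}{\log(1/\xi)}.$$

This contradicts the hypothesis. Hence, for every $J\le J_r$, the $J$th smallest of the $I_j$ exceeds $J\tau/\mu$. Taking $J=J_r$, taking $J=1$, and summing the reciprocals give the three parts of (3.5). □

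The next lemma shows that a single stratum captures $I(t)$ up to a small power.

**Lemma 3.3.** *Assume (A3), and let $I(t)\ge\tau$. Then there is a stratum $A$ with*

$$|\beta(A,t)|^2/\pi_A\ge c\tau^\nu I(t).$$

*For $m\ge2$ it is a cube contained in $[-C\tau^{-\nu},C\tau^{-\nu}]^{m-1}$, with side length between $c\tau^\nu$ and $1$.*

**Proof.** For $m=1$ take $A=O$. Let $m\ge2$. For $y=(y_2,\dots,y_m)$, and with $y_1=0$, put

$$F_t(y)=\int e^{\mathrm itx}\prod_{j=1}^mp(x+y_j)\,dx.$$

Then $F_0$ is the density of $D$, and

$$|F_t|\le F_0,\qquad\beta(A,t)=\int_AF_t,\qquad I(t)=\int|F_t|^2/F_0.$$

The derivatives of $F_t$ up to order $s$ are bounded uniformly in $t$.

We first show that, for $0<\ell\le1$,

$$F_0(y')\le C\big(F_0(y)+\ell^{s-1}\big)\qquad\text{if }|y-y'|_\infty\le\ell.\tag{3.6}$$

Let $Z$ be an interval of length $\ell$, and let $Z^*$ be the concentric interval of length $3\ell$. On $Z^*$, each $p(\cdot+y_j)$ is within $C\ell^s$ of a polynomial $Q_j$ of degree less than $s$. A product of nonzero polynomials is nonzero. By compactness, homogeneity and scaling, it follows that

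$$\ell\prod_j\sup_{Z^*}|Q_j|\le C\int_Z\prod_j|Q_j|.$$

Since $p$ is bounded, this implies

$$\int_Z\prod_jp(x+y_j')\,dx\le C\int_Z\prod_jp(x+y_j)\,dx+C\ell^{s+1}.$$

We sum over $O(\ell^{-2})$ adjacent intervals covering $[-1/\ell,1/\ell]$. The remaining values of $x$ contribute at most $B^{m-1}P(|\varepsilon|>1/\ell)\le C\ell^s$. This proves (3.6).

Choose $M=C\tau^{-1/s}$ such that $P(|D|_\infty>M)\le\tau/2$. The integral of $|F_t|^2/F_0$ over $[-M,M]^{m-1}$ is then at least $I(t)/2$. So this cube contains a point $y^*$ with

$$F_0(y^*)\ge|F_t(y^*)|\ge\frac{|F_t(y^*)|^2}{F_0(y^*)}\ge cM^{1-m}I(t)\ge c\tau^{(s+m-1)/s}.$$

Let $\ell$ be a power of two between $c_2\tau^{(m+1)/s}/2$ and $c_2\tau^{(m+1)/s}$. Since $(m+1)(s-1)\ge s+m-1$, a small $c_2$ makes $\ell^{s-1}$ as small a multiple of $|F_t(y^*)|$ as we wish.

Let $A_0$ be the dyadic cube of side $\ell$ that contains $y^*$. On $A_0$, the function $F_t$ is within $|F_t(y^*)|/8$ of its Taylor polynomial $Q$ of degree $s-1$. By equivalence of norms, $|\nabla Q|\le C\ell^{-1}\sup_{A_0}|Q|$ on $A_0$. Hence a dyadic subcube $A$ of side $c\ell$, whose closure contains a maximum point of $|Q|$, satisfies $|\int_AQ|\ge\frac12|A|\sup_{A_0}|Q|$.

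It follows that $|\beta(A,t)|\ge\frac14|A||F_t(y^*)|$. On the other hand, (3.6) gives $\pi_A\le C|A|F_0(y^*)$. Therefore

$$|\beta(A,t)|^2/\pi_A\ge c(\ell/M)^{m-1}I(t)\ge c\tau^\nu I(t).\qquad\square$$

We also need a standard sampling inequality. If $J\ge2k$ and $u_j\in W_j$, then every $F$ with square integrable $k$th derivative satisfies

$$\int_0^{J/r}|F|^2\le\frac Cr\sum_{j\le J}|F(u_j)|^2+Cr^{-2k}\|F^{(k)}\|_2^2.\tag{3.7}$$

To see this, cover $[0,J/r]$ with bounded overlap by blocks of $2k$ consecutive windows. In each block, take the $k$ points $u_j$ from alternate windows. They are at least $1/r$ apart, so Lagrange interpolation controls the Taylor polynomial of degree $k-1$ by its values at these points. The Taylor remainder gives the second term.

**Proof of Theorem 2.2.** The classes of distributions involved are tight, so $h_0$ and $r_0$ can be chosen uniformly. The quantities of Section 2 now refer to the sample size $n'$, while $\tau$ still refers to $n$. In part (ii) we take $k=3$. The assumption on $n'$ gives

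$$n'\ge\tau^{-2(1+\nu)},\qquad\delta\le C\tau^{1+\nu}(\log n)^{-3/2}.\tag{3.8}$$

Suppose that $r\le1/\tau$, $W_j\subset[0,n']$ and $I_j\ge\tau$. Apply Lemma 3.3 at a maximum point of $I$ in $W_j$. For large $n$, the resulting stratum $A$ is among those used by the estimator.

Move from the maximum point to a positive grid point $u_j\in W_j$ at distance at most $1/n'$. By the Cauchy–Schwarz inequality, this changes $\beta(A,\cdot)/\sqrt{\pi_A}$ by at most $(E\varepsilon^2)^{1/2}/n'$. Thus

$$\pi_A\ge|\beta(A,u_j)|^2/\pi_A\ge c\tau^\nu I_j\ge4\delta.$$

By (3.2) and (3.8), we obtain on $\Omega_{n'}$

$$\frac\delta{\hat\kappa(z(u_j))}\le\frac{C\delta}{\tau^\nu I_j}\le\frac{C\tau}{I_j\log n}.\tag{3.9}$$

(i) Lemma 3.2(ii) implies $R_n>0$, because $J_r\to\infty$ as $\xi\to0$. Put $\xi^2=C_1R_n\log(e+1/R_n)$ with $C_1$ large. Since $\mathcal F$ is bounded in $L^2$, we may assume that $\xi$ is smaller than any fixed constant. The hypothesis of Lemma 3.2(ii) then holds. By (3.5) and (3.9), for $1\le r\le\xi^{-1/k}$,

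$$\sum_{j\le J_r}\frac\delta{\hat\kappa(z(u_j))}\le C\sqrt r\,\xi\qquad\text{on }\Omega_{n'}.\tag{3.10}$$

We use this bound at two scales. First take $r=r_0$. Each $H_l\subset[0,T+1]$ contains its own window, and $z_l$ maximizes $\hat\kappa$ over $H_l$. The term belonging to $z_0$ is at most $2\delta\le C\xi$, by (3.5) and (3.8). Hence $\zeta\le C\xi$ on $(0,T+1]$.

Next take $r=\xi^{-1/k}$, $J=\lceil rT\rceil$ and $F=\hat\varphi_X-\varphi_X$. We have

$$\frac1r\sum_{j\le J}|\varphi_X(u_j)|^2\le2\|\varphi_X\|_2^2+2\|\varphi_X'\|_2^2\le C.$$

Therefore (3.3) and (3.10) give

$$\frac1r\sum_{j\le J}|F(u_j)|^2\le\frac Cr\Big(\sum_{j\le J}\eta(u_j)\Big)^2+\frac{C\xi^2}r\sum_{j\le J}|\varphi_X(u_j)|^2\le C\xi^2.$$

Both $f$ and $\hat f_{n'}$ belong to $\mathcal F$. So (3.7) yields $\int_{-T}^T|F|^2\le C\xi^2$, while $\int_{|t|>T}|F|^2\le4L^2T^{-2\alpha}=4L^2\xi^2$. Thus $\|\hat f_{n'}-f\|_2^2\le C\xi^2$ on $\Omega_{n'}$. The complement has probability at most $(n')^{-2}\le\tau^2\le C\xi^2$, which proves (i).

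(ii) Let $r\ge r_0$, $\mu=r^{-2}$ and $j\le\lceil r(r+1)\rceil$. For small $c_1$, the two densities

$$(1-\mu)w+\mu w_r\pm c_1\mu e_j$$

belong to $\mathcal P_2$ and are at least $\mu w_r/2$. Their characteristic functions differ by $c_1\mu$ at the midpoint of $W_j$.

For two members of $\mathcal P_2$ with distribution functions $F_1,F_2$ and Lévy distance $d$, we have

$$|\varphi_1(t)-\varphi_2(t)|\le|t|\int|F_1-F_2|\le C|t|\sqrt d.$$

The last bound follows by splitting the integral at $\pm d^{-1/2}$. Our two densities are therefore at Lévy distance at least $cr^{-6}$. If $I_j\le\tau r^2$, then Lemma 3.2(i) and the two-point method give $\Lambda_n\ge c_3r^{-6}$.

In particular $\Lambda_n>0$. Choose $r=(c_3/(2\Lambda_n))^{1/6}$. If $r<r_0$, the assertion is trivial. Otherwise $I_j>\tau r^2$ for all $j\le\lceil r(r+1)\rceil$, and so $r^2<1/\tau$. By (3.9), $\delta/\hat\kappa(z(u_j))\le Cr^{-2}$ on $\Omega_{n'}$.

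There are $O(r)$ intervals $H_l$ in $[0,r+1]$, so $\zeta\le C/r$ there. Characteristic functions of members of $\mathcal P_2$ are uniformly Lipschitz. Hence (3.3) gives $|\hat\varphi_X(t)-\varphi_X(t)|\le C\min(t,1/r)$ on $[0,r]$. Zolotarev's inequality [20] now yields

$$d(\hat P_{X,n'},P_X)\le\frac1\pi\int_0^r\frac{|\hat\varphi_X(t)-\varphi_X(t)|}t\,dt+\frac{2e\log r}r\le\frac{C\log r}r\le C\Lambda_n^{1/7}.$$

The complement of $\Omega_{n'}$ has probability at most $1/r$. The proof for $P_\varepsilon$ is identical. □

**Proof of Theorem 2.3.** (i) Under (A1) we have $R_n(P_\varepsilon)\to0$. Indeed, for known $P_\varepsilon$ each value $\varphi_X(t)$ with $t\in mS$ can be estimated at rate $n^{-1/2}$, uniformly in $P_X$. It then suffices to fit a member of $\mathcal F$ at finitely many such points and to apply (3.7). So the second assertion follows from the first.

For $m=1$, interchange the roles of $N(0,1)$ and $N(0,2)$. For $m\ge2$ we change signs on a sparse spectrum, a device familiar from counterexamples for triple correlations [10]. The difficulty is that here the $m$-fold sums have to cover the line.

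We construct integers $\lambda_{jl}$ and signs $\sigma_{jl}$, for $j\ge1$ and $1\le l\le m$, such that $\sum_l\lambda_{jl}=j$. For a finitely supported integer array $x=(x_{jl})$, write

$$|x|=\sum|x_{jl}|,\qquad\lambda(x)=\sum x_{jl}\lambda_{jl},\qquad\sigma(x)=\prod\sigma_{jl}^{x_{jl}}.$$

Let $\omega=4m^2+1$. Call a pair $(x,a)$ with $a\in\mathbb Z$ *resonant* if

$$|x|\le2m-1,\qquad|a|\le2m-|x|,\qquad|\lambda(x)-a\omega|\le2m(2m-|x|).$$

We shall arrange that

$$\sigma(x)=(-1)^a\qquad\text{for every resonant pair }(x,a).\tag{3.11}$$

This holds for $x=0$, since then $a=0$. Suppose that it holds for arrays supported in the rows before $j$. Put $\lambda_{jl}=K^l$ for $l<m$, and $\lambda_{jm}=j-\sum_{l<m}K^l$. For each of the finitely many $x$ with $|x|\le2m-1$ whose last nonzero row is $j$, we have

$$\lambda(x)=\sum_{l<m}(x_{jl}-x_{jm})K^l+O(1)\qquad(K\to\infty).$$

For large $K$, resonance therefore forces row $j$ of $x$ to be constant. Since $|x|<2m$, the constant is $\pm1$. Replacing $(x,a)$ by $(-x,-a)$ if necessary, we take it to be $1$.

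Each such pair prescribes a value for $\prod_l\sigma_{jl}$. If $(x,a)$ and $(x',a')$ are two of them, then $x-x'$ is supported in the earlier rows. Moreover $|x-x'|\le|x|+|x'|-2m$, so

$$(2m-|x|)+(2m-|x'|)\le2m-|x-x'|.$$

Hence $(x-x',a-a')$ is resonant, and by induction the two prescriptions agree. We choose the signs in row $j$ accordingly. This establishes (3.11).

Now choose $b_j>0$ with $\sum_{j,l}b_j(1+|\lambda_{jl}|)^s\le1/2$, and a small $b>0$. Define $f_\pm(y)=g(y)(1\pm b\cos\omega y)$ and

$$p_+(y)=g(y)\Big(1+\sum_{j,l}b_j\cos\lambda_{jl}y\Big),\qquad p_-(y)=g(y)\Big(1+\sum_{j,l}\sigma_{jl}b_j\cos\lambda_{jl}y\Big).$$

These are even densities, with $f_\pm\in\mathcal F$ and $p_\pm$ satisfying (A3).

For $N=2m-1$, the characteristic function of a unit is an absolutely convergent sum of multiples of

$$\gamma\Big(\sum_iu_i-a\omega\Big)\prod_{i\le N}\gamma(u_i-\lambda_i),\qquad a\in\{-1,0,1\},\quad\lambda_i\in\{0,\pm\lambda_{jl}\}.$$

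Let $x$ record the signed multiplicities of the chosen $\lambda_{jl}$. The coefficients of this term in the two models differ by the factor $(-1)^a\sigma(x)$. The term vanishes identically unless $|\lambda(x)-a\omega|<2m$, and in that case $(x,a)$ is resonant. By (3.11), the two laws coincide.

Finally, $\varphi_{p_+}$ is positive within distance less than $1$ of $0$ and of every $\pm\lambda_{jl}$. Thus $mS=\mathbb R$ for $p_+$. The same holds for $p_-$, because the common law of $Y_1-Y_2$ determines $|\varphi_\varepsilon|$.

(ii) Let $\omega=2N+2$, and fix a small $b>0$. For $\theta\in\{1,2\}$ and an integer $T$, put

$$f_\theta(y)=g(y)\Big(1+\frac b\theta\cos\omega y\Big),\qquad p_\theta(y)=g(y)\Big(1+\varrho\sum_{j=1}^Tc_{j\theta}\cos jy\Big).$$

Here $\varrho=T/\sqrt n$, and $c_{j\theta}$ equals $1$ for $j\le N$ and $\theta$ for $j>N$. Let $T\to\infty$ so slowly that $\varrho T^{s+1}\to0$ and $n'T^8/n^2\to0$. Then $f_\theta\in\mathcal F$, and $p_\theta$ satisfies (A3) for large $n$. Since $\varphi_{p_\theta}\ge c\varrho$ on $[-T,T]$, spectral cut-off with a single replicate gives

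$$R_n(p_\theta)\le C(T^{-1}+T^{-2\alpha})\to0.$$

Expand the density of a unit in powers of $\varrho$, and consider Fourier transforms. The term of order zero involves only the component of $f_\theta$ at frequency $0$. In the term of order one, the error frequency $j$ meets that component only if $j\le N$. It meets the components at $\pm\omega$ only if $j>N$, and then the factors $\theta$ and $1/\theta$ cancel. So neither term depends on $\theta$.

The remaining terms are bounded by $C(\varrho T)^2F(y)$, where $F(y)=\int g(x)\prod_ig(y_i-x)\,dx$. Both densities of a unit are at least $cF$. Hence

$$n'\chi^2\le Cn'(\varrho T)^4=Cn'T^8/n^2\to0.$$

Since $\|f_1-f_2\|_2$ is a positive constant, the risk of no estimator tends to zero in both models.

(iii) Let $T=\lceil n^{1/6}\rceil$ and, for $\lambda\ge1$, put

$$p_\lambda(y)=g(y)\Big(1+\frac1{2T}\sum_{j=0}^T\cos((\lambda+j)y)\Big).$$

These densities are even and at most $2g$. Their characteristic functions are at least $c/T$ on $[\lambda,\lambda+T]$. For known $\lambda$, we can estimate $\varphi_X(t)$, $0\le t\le T$, from the empirical characteristic function of $(Y_1,Y_2)$ at $(\lambda+t,-\lambda)$. This gives $R_n(p_\lambda)\le C(T^5/n+T^{-2\alpha})\to0$, uniformly in $\lambda$.

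Now fix $n'$ and $N$, and draw $\lambda$ uniformly from $[K,2K]$. The joint density $\prod_ip_\lambda(y_i)$ of all $n'N$ errors is the sum of $\prod_ig(y_i)$ and finitely many terms $c_x(y)e^{\mathrm i\lambda x\cdot y}$ with $x\in\{-1,0,1\}^{n'N}\setminus\{0\}$. As $K\to\infty$, the average of each such term tends to zero for almost every $y$. By Scheffé's lemma, the mixture converges in total variation to the law of independent errors with density $g$.

Under that law, the densities $f_1$ and $f_2$ from part (ii) cannot be distinguished. Hence, for every estimator and every $n$, there are $\lambda$ and $\theta$ for which the risk is at least $c\|f_1-f_2\|_2^2$. □
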